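# Decentralized Constraint-Coupled Optimization with Transmitted Inexact Oracles: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to minimize a separable, smooth and strongly convex cost under a coupled equality constraint, when the constraint matrix is public and a message holds one number per constraint. For condition number $\kappa$ and network diameter $D$, accelerated methods take about $D\sqrt\kappa$ rounds, which is optimal among linear-span methods. We prove that the worst-case complexity over all protocols is $D+(D^2\kappa)^{1/3}$, up to logarithmic factors. The algorithm replaces each dual oracle by an inexact one that is short enough to be transmitted. It works over directed graphs without any rank condition, and it extends to private matrices with sparse columns. The matching lower bound holds for arbitrary randomized protocols.

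## I. Introduction

Resource allocation, economic dispatch and network flow problems ask a group of agents to meet a common demand at least total cost. They have the form

$$\min_{\mathbf x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n f_i(\mathbf x_i)\quad\text{s.t.}\quad \sum_{i=1}^n A_i\mathbf x_i=b, \tag{P1}$$

where agent $i$ holds a $\mu$-strongly convex, $l$-smooth cost $f_i$ and a matrix $A_i\in\mathbb R^{p\times d_i}$. Write $A=[A_1,\dots,A_n]$, $d=\sum_i d_i$ and $\kappa_f=l/\mu$. Let $\kappa_A$ be the ratio of the largest to the smallest nonzero eigenvalue of $AA^\top$, and put $\kappa=\kappa_f\kappa_A$.

Li and Su [1] solve (P1) over directed graphs by exchanging $p$-dimensional vectors computed from an inexact dual oracle. They prove linear convergence for every $A$, and they observe experimentally that inexact oracles can need fewer rounds than exact ones. Accelerated methods followed [2]–[4]. In particular, Yarmoshik et al. [2] obtain matching upper and lower bounds with square-root dependence on the condition numbers of the cost, the constraint and the network. On a network of diameter $D$, accelerated dual ascent along spanning trees takes about $D\sqrt\kappa$ rounds, as in [5]. If $A$ is public, preconditioning reduces this to $D\sqrt{\kappa_f}$. Cutting-plane methods, and protocols that minimize total bits [7], avoid the condition number but pay additional powers of the dimension.

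Two points suggest that the square root need not be final.1. The lower bounds in [2], [5], [6] restrict messages to linear spans of locally computed vectors. A link can carry other information.
2. An inexact oracle can have a finite description. An agent could therefore send the oracle itself, instead of one answer at a time.

We ask **how much communication inexactness can save when oracles may be transmitted**. We consider costs that are sums of functions of one variable, and let each link carry $p$ numbers of $B$ bits per round. Our contributions are the following.

1. We propose dual oracle transmission (DOT). For public $A$, it gains one digit of accuracy in
$$\widetilde O\Big(D+\min\Big\{\frac{d}{Bp},\ \Big(\frac{D^2\kappa_f}{B}\Big)^{1/3}\Big\}\Big) \tag{1}$$
rounds. For private $A$ whose columns can be encoded in $s$ bits, it takes $\widetilde O(D+(sD^2\kappa/B)^{1/3})$ rounds. For sparse columns, this improves the exponents of both condition numbers in [2].
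2. We prove that (1) is optimal at constant accuracy, up to logarithmic factors. The lower bound restricts neither local computation nor the content of messages.
3. We show that separability is essential. Without it, every protocol needs $\widetilde\Omega(D\sqrt{\kappa_f})$ rounds in the worst case, even for public $A$.

## II. Preliminaries

*Notation and model.* Norms are Euclidean, and $c^*$ is the convex conjugate of $c$. Problem (P1) is feasible, $A\ne0$, and $d_i=0$ is allowed. Its solution is $\mathbf x^*$, and $\mathbf x^0$ is the unconstrained minimizer of $f=\sum_if_i$.

The network is a strongly connected digraph of diameter $D\ge1$. In each synchronous round, each link carries $Bp$ bits, where $B\ge1$ is an integer. Local computation is exact and free. The graph, the dimensions, $b$, $\mu$, $l$, the extreme nonzero singular values of $A$, and a bound $R\ge\|\mathbf x^0-\mathbf x^*\|$ are public. Agent 1 is called the *root*.

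A protocol has *accuracy* $\varepsilon\in(0,1)$ if each agent outputs its own block and $\|\mathbf x-\mathbf x^*\|\le\varepsilon R$ with probability at least $2/3$. We put
$$Z=10^3\,npd\,\kappa\ln(e/\varepsilon),$$
and $\widetilde O$ hides fixed powers of $\log Z$.

We use four tools. Proofs of all lemmas stated without a citation are in the Appendix.

**Lemma 1** ([8, Theorem 1]). *Let $P$ be $\rho$-strongly convex and the average of finitely many convex $\Lambda$-smooth functions $P_j$. One epoch of stochastic variance-reduced gradient descent (SVRG) from $w$, with step size $1/(100\Lambda)$ and $\lceil5000\Lambda/\rho\rceil$ independent uniform samples, returns $w^+$ with*
$$\mathbb E[P(w^+)-\min P]\le\tfrac1{16}\,(P(w)-\min P).$$
*The epoch uses only $\nabla P(w)$ and the maps $\nabla P_j(\cdot)-\nabla P_j(w)$ of the sampled components.*

**Lemma 2.** *Let $F$ be $\frac12$-strongly convex and $\rho$-smooth, where $\rho\ge1$, with minimizer $\hat h$. Suppose that $h^0=u^0=0$ and*
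$$\Big\|h^{k+1}-u^k+\frac{\nabla F(u^k)}{\rho}\Big\|\le\zeta,\qquad u^{k+1}=h^{k+1}+\frac{\sqrt{2\rho}-1}{\sqrt{2\rho}+1}(h^{k+1}-h^k). \tag{2}$$
*Then $\|h^k-\hat h\|\le2\sqrt\rho\,e^{-k/(3\sqrt\rho)}\|\hat h\|+6\rho\zeta$.*

**Lemma 3.** *The following operations are available.*

- *(a) The root can broadcast $S$ bits in $O(D+S/(Bp))$ rounds.*
- *(b) If the agents hold vectors in $\mathbb R^p$ whose sum has norm at most $Z^6$, the root can deterministically find the sum within $Z^{-11}$ in $\widetilde O(D)$ rounds.*
- *(c) Suppose each of the $d$ coordinates has an $S$-bit record and a weight in $\{1,\dots,d\}$. The root can obtain the total weight and $N$ independent weighted samples of the records in $\widetilde O(D+NS/(Bp))$ rounds. With $N=d$, it can instead obtain every record.*

The last tool is the round-preserving randomized lifting theorem, specialized to the inner product.

**Lemma 4** ([9, Section 5]). *There is a constant $c_0$ with the following property. Let $n'\ge2$ and $g\ge c_0\log_2n'$. Alice and Bob each hold $n'$ strings of $g$ bits, and $z_j$ is the inner product modulo 2 of their $j$-th strings. Suppose a public-coin protocol with $t$ messages and $C$ bits computes a function of $z$ with probability at least $2/3$ on every input. Then a randomized algorithm computes that function with probability at least $1/2$ on every $z$, by querying $O(C/g+1)$ bits of $z$ in $O(t)$ parallel batches.*

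## III. Algorithm Design

**Assumption 1.** Each $f_i$ is a sum of $\mu$-strongly convex, $l$-smooth functions of its individual coordinates.

**Assumption 2.** The owner of any column of $A$ can specify it to the root using $s\ge1$ bits.

If $A$ is public, the column index suffices, so $s=O(\log 2d)$. The agents can also replace the constraint by an equivalent one with $\kappa_A=1$. If $A$ is private and each column has at most $k$ nonzero entries, all integers of magnitude at most $U$, then $s=O(k\log(2pU))$.

Indexing scalar coordinates by $j$, we write (P1) as
$$\min\ \sum_{j=1}^dc_j(x_j)\quad\text{s.t.}\quad\sum_{j=1}^da_jx_j=b. \tag{P2}$$
Scale the problem so that $l=1$ and the smallest nonzero singular value of $A$ is 1. The dual problem is
$$\min_\lambda\ \Phi(\lambda)=\sum_jc_j^*(a_j^\top\lambda)-b^\top\lambda. \tag{P3}$$
Each $c_j^*$ is 1-strongly convex and $\kappa_f$-smooth. Thus $\Phi$ is $\kappa$-smooth, constant along $\ker A^\top$, and 1-strongly convex along the column space of $A$. The exact dual oracle is $x_j(\lambda)=(c_j^*)'(a_j^\top\lambda)$.

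DOT runs in phases. A phase starts from a common $\lambda$ with $\Phi(\lambda)-\min\Phi\le\Delta$. Initially $\lambda=0$ and $\Delta=R^2/2$, which is valid because the initial gap is $f(\mathbf x^*)-f(\mathbf x^0)$. Within a phase we measure $\mathbf x$, $b$ and $\lambda$ in units of $\sqrt\Delta$, and costs in units of $\Delta$. We may therefore take $\Delta=1$.

We first construct the inexact oracles. Define
$$E_j(t)=c_j^*(a_j^\top\lambda+t)-c_j^*(a_j^\top\lambda)-x_j(\lambda)t.$$
At the breakpoints $t=\pm2^i/Z$, for $0\le i\le\lceil2\log_2Z\rceil$, set
$$\psi_j'(t)=t\,\big\lceil E_j'(2t)/t\big\rceil. \tag{3}$$
Put $\psi_j(0)=\psi_j'(0)=0$. Interpolate $\psi_j'$ linearly, and continue it with slope 1 beyond the outermost breakpoints.

**Lemma 5.** *The function $\psi_j$ is convex and $4\kappa_f$-smooth, and it is specified by a table of $O(\log^2Z)$ bits. For $|t|\le Z$,*
$$E_j(t)-\frac1{dZ}\le\psi_j(t)\le\frac{E_j(6t)}6+\frac1{dZ}.$$

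The phase approximately minimizes
$$\Psi(h)=\nabla\Phi(\lambda)^\top h+\sum_j\psi_j(a_j^\top h)+\tfrac12\|h\|^2,$$
which is 1-strongly convex and $5\kappa$-smooth. Its gradient,
$$\nabla\Psi(h)=\sum_ja_j\big(x_j(\lambda)+\psi_j'(a_j^\top h)\big)-b+h,$$
costs one broadcast and one sum.

Fix $\rho\in[1,\kappa]$. Let $P_u(h)=\Psi(h)+\frac\rho2\|h-u\|^2$, and denote its minimizer by $\operatorname{prox}(u)$. Give coordinate $j$ the weight
$$\omega_j=\max\{1,\lceil d\|a_j\|^2/\kappa_A\rceil\},\qquad \bar\omega=\sum_j\omega_j\le2dp.$$
Then $P_u$ is the average, with multiplicities $\omega_j$, of the functions
$$\frac{\bar\omega}{\omega_j}\psi_j(a_j^\top h)+\nabla\Phi(\lambda)^\top h+\tfrac12\|h\|^2+\tfrac\rho2\|h-u\|^2.$$
Each is convex and $10p\kappa$-smooth, and the root can evaluate its gradient differences from the record $(a_j,\psi_j)$. Set
$$N=\lceil5\cdot10^4p\kappa/\rho\rceil,\quad J=\lceil24\log_2Z\rceil,\quad K=\lceil12\sqrt\rho\ln Z\rceil,\quad \mathcal G=\tfrac{Z^{-11}}{p}\,\mathbb Z^p.$$

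**Algorithm 1: One phase of DOT**

1. The owner of each coordinate builds the table (3).
2. The root collects $J$ groups of $N$ independent records, sampled with weights $\omega_j$.
3. The root sets $h^0=u^0=0$. For $k=0,\dots,K-1$, it does the following.
   - (a) Set $w=0$. For $i=1,\dots,J$, broadcast $w$ and obtain $\nabla\Psi(w)$ within $Z^{-11}$. Run an SVRG epoch for $P_{u^k}$ locally, using group $i$, and round the result to $\mathcal G$ to get the next $w$. Abort if $\|w\|>2Z^4$.
   - (b) Let $h^{k+1}$ be the nearest point to $w$ in a fresh, uniformly random translate of $Z^{-4}\mathbb Z^p$.
   - (c) Form $u^{k+1}$ as in (2).
4. The root rounds $h^K$ to $\mathcal G$ and broadcasts it. All agents add it to $\lambda$ and replace $\Delta$ by $0.9\Delta$.

After the last phase, the agents output $\mathbf x(\lambda)$.

**Remark 1.** Piecewise-linear approximation of separable costs is classical [10], and making progress from a dilated model is the iterative refinement idea of [11]. Sampled data are used to save communication in [12], [13], and the proximal outer loop is that of [14]. Reusing one sample across proximal subproblems is due to Jin, Karmarkar, Sidford and Wang [15]. We implement reuse with the random rounding of Saks and Zhou [16]. In [15], a sample gives access to an entire function. Lemma 5 is what lets a sample fit in a short message.

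**Remark 2.** DOT discloses the sampled columns and tables to one agent, so it relaxes the privacy requirement of [1]. Each phase solves only $O(\log Z)$ scalar subproblems per coordinate.

## IV. Convergence Analysis

Let $\hat h$ minimize $\Psi$. Since the gap is at most 1,
$$\|\hat h\|\le\|\nabla\Phi(\lambda)\|\le\sqrt{2\kappa}. \tag{4}$$

**Lemma 6.** *If $\|h-\hat h\|\le1/Z$, then $\Phi(\lambda+h)-\min\Phi\le0.9$.*

**Lemma 7.** *Let $u$ be independent of the samples, with $\|u\|\le Z$. With probability at least $1-Z^{-3}$, Step 3(a) applied to $u$ does not abort and returns a point within $Z^{-8}$ of $\operatorname{prox}(u)$.*

The actual centers $u^k$ depend on the samples. The proof of the next theorem removes this dependence by a coupling.

**Theorem 1.** *Under Assumptions 1 and 2, accuracy $\varepsilon$ can be reached in*
$$\widetilde O\Big(\Big[D+\min\Big\{\frac{sd}{Bp},\ \Big(\frac{sD^2\kappa}{B}\Big)^{1/3}\Big\}\Big]\log\frac e\varepsilon\Big)$$
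*rounds. If $A$ is public, this holds with $s=1$ and $\kappa=\kappa_f$.*

*Proof.* Fix a phase. Define ideal sequences $\bar h^k,\bar u^k$ by replacing the output of Step 3(a) with the exact proximal point, keeping the same random translates. These sequences are independent of the samples.

The Moreau envelope $F(u)=\min P_u$ is $\rho$-smooth and $\frac{\rho}{1+\rho}$-strongly convex. It is minimized at $\hat h$ and satisfies $u-\nabla F(u)/\rho=\operatorname{prox}(u)$. Lemma 2 with $\zeta=\sqrt p\,Z^{-4}$, together with (4), gives
$$\|\bar h^K-\hat h\|\le Z^{-3},\qquad \|\bar h^k\|\le6\kappa,\qquad\|\bar u^k\|\le18\kappa\le Z.$$

For each $k$, consider two bad events.

- Step 3(a), applied to $\bar u^k$, fails the conclusion of Lemma 7. This has probability at most $Z^{-3}$.
- Some coordinate of $\operatorname{prox}(\bar u^k)$ is within $Z^{-8}$ of a rounding threshold in Step 3(b). The translate is independent of $\bar u^k$, so this has probability at most $2pZ^{-4}\le Z^{-3}$.

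If no bad event occurs, induction on $k$ shows that the actual and ideal sequences coincide. Lemma 6 then applies to the vector broadcast in Step 4. Since $K\le Z$, the phase fails with probability at most $2Z^{-2}$.

Smoothness of the $c_j^*$ gives
$$\|\mathbf x(\lambda)-\mathbf x^*\|^2\le2\kappa_f\,(\Phi(\lambda)-\min\Phi).$$
Thus $\lceil10\ln(\kappa_f/\varepsilon^2)\rceil\le Z$ phases suffice, and the total failure probability is at most $2/Z$.

By Lemmas 3 and 5, Step 2 takes $\widetilde O(D+s\kappa/(B\rho))$ rounds. Steps 3 and 4 take $\widetilde O(D\sqrt\rho)$ rounds. Put $\rho_0=(s\kappa/(BD))^{2/3}$. If $\rho_0\le\kappa$, choosing $\rho=\max\{1,\rho_0\}$ gives a phase cost of
$$\widetilde O(D+D\sqrt{\rho_0})=\widetilde O\big(D+(sD^2\kappa/B)^{1/3}\big).$$
If $\rho_0>\kappa$, omit the samples and apply Lemma 2 directly to $\Psi$, with smoothness $5\kappa$ and gradients evaluated at rounded points. This takes $\widetilde O(D\sqrt\kappa)$ rounds, which is within the same bound.

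Alternatively, the root can collect all $d$ records and an approximation of $\nabla\Phi(\lambda)$ in $\widetilde O(D+sd/(Bp))$ rounds. It then finds $\hat h$ within $Z^{-11}$ locally, and Lemma 6 again applies. Taking the cheaper option proves the bound. The claim for public $A$ follows from the discussion after Assumption 2. ∎

## V. Lower Bounds

We encode a pointer-chasing problem [17] in (P2). The number of hidden bits must be nearly as large as the number of variables, so we use a switching network rather than arbitrary pointers.

Take $Q=2^r$ wires, labeled by $\{0,1\}^r$. A *block* consists of $r$ stages. Stage $i$ has one switch for each pair of wires differing only in coordinate $i$, and a switch exchanges its wires if its bit is 1. Between any entry wire and exit wire of a block there is exactly one route. A token starts on wire 0 and passes through $m$ blocks.

**Lemma 8.** *Let the switch bits be independent and uniform. An algorithm that queries $T$ batches of at most $Q/4$ switches finds the token's final wire with probability at most $2(T+1)(1/m+1/Q)$.*

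Let each switch bit be the inner product of two $g$-bit strings, one held by Alice and one by Bob. A layered branching program follows the token by reading their bits alternately. It remembers the current wire, a running parity, and Alice's last bit. It has $L=2mrg$ layers of edges and $4Q$ nodes at each level. Each nonterminal node has two outgoing edges, and each node has at most 16 incoming edges. Call an edge *active* if its label agrees with the bit read at its tail. The active edges determine a path $\alpha_0,\dots,\alpha_L$ from the start node, and $\alpha_L$ contains the final wire.

Let $M\le q$ be powers of two with $4Q=Mq^2$. Identify the nodes of each level with the polynomials of degree at most two over $\mathbb F_q$ whose quadratic coefficient lies in a fixed set of size $M$. Following [18], let $v_\alpha\in\mathbb R^{q^2}$ be the indicator of the graph of $\alpha$, divided by $\sqrt q$. With $\theta=2/q$,
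$$\|v_\alpha\|=1,\qquad\mathbf 1^\top v_\alpha=\sqrt q,\qquad0\le v_\alpha^\top v_{\alpha'}\le\theta\quad(\alpha\ne\alpha'). \tag{5}$$

The constraint has row groups $0,\dots,L$, each of size $q^2$. The vector $b$ equals $v_{\alpha_0}$ in group 0 and vanishes elsewhere. The variables are as follows.

- Each edge $e:\alpha\to\alpha'$ of layer $t$ has a variable $x_e$, owned by the party whose bit is read. Its column is $v_\alpha$ in group $t-1$ and $-v_{\alpha'}$ in group $t$. Its cost is $\frac12(x_e)_+^2+\frac{\kappa_f}2(x_e)_-^2$ if $e$ is active, and $\frac{\kappa_f}2x_e^2$ otherwise.
- Bob owns $\xi\in\mathbb R^{q^2}$, with cost $\frac12\|\xi\|^2$. It contributes $\bar\xi=\xi/(10\sqrt L)$ to group $L$.

Both $A$ and $b$ are independent of the inputs. Moreover, $\mathbf x^0=0$, $p=(L+1)q^2$ and $d\le2Mp$.

**Lemma 9.** *If $q\ge100\kappa_f$ and $L\le10^{-4}\sqrt{\kappa_f/M}$, then $\|\mathbf x^*\|^2\le101L$ and $\|\bar\xi^*-v_{\alpha_L}\|\le0.23$.*

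**Theorem 2.** *There is a constant $c>0$ with the following property. Let $D,B\ge1$ be integers and let $\kappa_f,\nu\ge2$. On the undirected path of diameter $D$, there are public $A$, $b$ and $R$, with $p\le\kappa_f^{O(1)}$ and $d\le\nu p$, such that every protocol with accuracy $1/4$ under Assumption 1 needs at least*
$$\frac{c}{\log_2^2\kappa_f}\Big[D+\min\Big\{\frac\nu B,\ \Big(\frac{D^2\kappa_f}B\Big)^{1/3}\Big\}\Big]$$
*rounds. The protocol may use shared randomness.*

*Proof.* Place Alice and Bob at the ends of the path. The other agents have no variables. The instance $x_1+x_2=0$, with costs $\frac12(x_1\pm1)^2$ and $\frac12x_2^2$ and $R=1$, requires $D$ rounds, because Bob must learn Alice's sign.

Let $T_0$ be the minimum in the statement. Choose $M$ to be the largest power of two not exceeding $\min\{\nu/2,(B^2D^2\kappa_f)^{1/3}\}$. Then
$$M/B\ge T_0/4,\qquad D\sqrt{\kappa_f/M}\ge T_0. \tag{6}$$
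If $\sqrt{\kappa_f/M}\le C\log_2^2\kappa_f$, where $C$ is a large constant, the bound $D$ already proves the theorem.

Otherwise, let $q$ be the smallest power of two with $q\ge100\kappa_f$, and set
$$g=\lceil c_0\log_2(\kappa_frQ)\rceil,\qquad m=\Big\lfloor\frac{10^{-4}\sqrt{\kappa_f/M}}{2rg}\Big\rfloor,\qquad R=\sqrt{101L}.$$
Here $r,g=O(\log\kappa_f)$ and $m\le Q$. By the choice of $C$, we may assume that $m$ exceeds any fixed constant.

By Lemma 9, an output of accuracy $1/4$ satisfies
$$\|\bar\xi-v_{\alpha_L}\|\le0.23+\sqrt{1.01}/4<1/2.$$
Distinct vectors in (5) are more than 1 apart, so Bob recovers the final wire.

Suppose the protocol takes $T$ rounds. We use a two-party simulation in the manner of [19]. Given the shared randomness and both endpoints' messages through round $t$, each endpoint can compute its own messages through round $t+D$. Indeed, the relays have no inputs, and newer messages from the other end cannot arrive in time to affect them. Alice and Bob therefore compute the final wire with $O(T/D+1)$ messages and $O(TBp+r)$ bits.

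Apply Lemma 4, and split the resulting batches into pieces of at most $Q/4$ queries. The number of batches is
$$O\Big(\frac TD+\frac{TBp}{gQ}+1\Big)=O\Big(\frac TD+\frac{TBmr}{M}+1\Big).$$
By Lemma 8 it is at least $m/8-1$. Hence, for a constant $c'>0$,
$$T\ge c'\min\Big\{Dm,\ \frac{M}{Br}\Big\}. \tag{7}$$
By (6), this is $\Omega(T_0/\log_2^2\kappa_f)$. The harder of the two families of instances proves the theorem. ∎

Theorems 1 and 2 establish (1) as the worst-case complexity. The same construction shows what happens without Assumption 1.

**Theorem 3.** *Let $D,B\ge1$ and $\kappa_f\ge2$. For general costs of condition number $\kappa_f$, accuracy $1/4$ requires $\Omega\big(D\sqrt{\kappa_f}/\log^2(BD\kappa_f)\big)$ rounds on the same path, for some public $A$ and $b$.*

*Proof.* Take $M$ to be the smallest power of two with $M\ge BD\kappa_f$. Put $q=128M$ and $m=\lfloor10^{-4}\sqrt{\kappa_f}/(2rg)\rfloor$, with $g$ defined as above. If $m$ is bounded by a constant, the bound $D$ suffices.

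Otherwise, replace each party's edge variables by one vector $\mathbf y\in\mathbb R^p$ that enters the constraint through the identity matrix. Give it the cost
$$\tfrac12\|\mathbf y\|^2+\tfrac{\kappa_f-1}{2}\operatorname{dist}^2(\mathbf y,\mathcal K),$$
where $\mathcal K$ is the cone generated by that party's active columns. The parties own alternate layers, so the active path gives a feasible point of cost $51L$. At the solution, therefore, $\|\bar\xi^*\|^2\le1.02$, and the two squared distances sum to at most $102L/\kappa_f$.

The multiplier (9) in the proof of Lemma 9 is nonnegative on both cones. Each of its groups has norm at most $1+2L/\sqrt q\le2$, so its norm is at most $\sqrt{8L}$. Pairing it with the constraint gives
$$v_{\alpha_L}^\top\bar\xi^*\ge1-L\theta-\sqrt{8L}\sqrt{204L/\kappa_f}\ge0.99.$$
Thus $\|\bar\xi^*-v_{\alpha_L}\|\le0.2$. With $R=\sqrt{102L}$, Bob decodes as before. Inequality (7) applies, now with $r,g=O(\log(BD\kappa_f))$. ∎

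## VI. Conclusion

Transmitting inexact dual oracles lowers the communication complexity of separable constraint-coupled optimization from $D\sqrt{\kappa_f}$ to $D+(D^2\kappa_f)^{1/3}$ when the constraint matrix is public. No protocol improves this by more than logarithmic factors.

The results concern worst-case complexity. The constants are large, and we report no experiments. The lower bound is proved at constant accuracy, so it does not show that the factor $\log(1/\varepsilon)$ is necessary. We also leave open the optimal dependence on $s$ for private matrices, and the complexity for nonseparable blocks of bounded size.

## Appendix

**Proof of Lemma 2.** Put $h^{-1}=0$ and
$$V_k=F(h^k)-\min F+\tfrac14\big\|h^{k-1}+\sqrt{2\rho}\,(h^k-h^{k-1})-\hat h\big\|^2.$$
This is the standard potential for Nesterov's method [20]. From any state, an exact step multiplies it by at most $1-1/\sqrt{2\rho}$.

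The square root of each of its two terms is $\sqrt{\rho/2}$-Lipschitz in $h^k$. For the first term, this follows from $\|\nabla F\|^2\le2\rho(F-\min F)$. Hence
$$\sqrt{V_{k+1}}\le\Big(1-\frac1{3\sqrt\rho}\Big)\sqrt{V_k}+\sqrt\rho\,\zeta.$$
Iterate, and use $V_0\le\rho\|\hat h\|^2$ and $\|h^k-\hat h\|\le2\sqrt{V_k}$. ∎

**Proof of Lemma 3.** Use shortest-path trees from and to the root. Part (a) is pipelining on the outgoing tree. On the incoming tree, an agent at depth $t$ starts its stream after $D-t$ rounds, so its children's streams arrive aligned.

For (b), each agent rounds its entries to multiples of $Z^{-11}/(np)$. The resulting integers are added modulo a sufficiently large power of two with $O(\log Z)$ bits. The bound on the sum makes it recoverable from its residues, however large the summands are.

For (c), first add the weights up the tree. In each of $N$ slots, an agent then independently selects one of its own coordinates or one child's subtree, in proportion to weight, and forwards the corresponding record. Induction up the tree gives independent samples with the required law. To collect every record, reserve slot $j$ for coordinate $j$. ∎

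**Proof of Lemma 5.** Omit $j$ and take $t>0$; the negative side is symmetric. The secant slopes of $E'$ lie in $[1,\kappa_f]$. Each of the $O(\log Z)$ integers in (3) therefore lies in $[2,2\kappa_f+1]$, which bounds the size of the table. At a breakpoint,
$$E'(2t)\le\psi'(t)\le E'(2t)+t\le E'(3t).$$
The slope of $\psi'$ between consecutive breakpoints $t$ and $2t$ thus lies between
$$\frac{E'(4t)-E'(3t)}t\ge1\quad\text{and}\quad\frac{E'(6t)-E'(2t)}t\le4\kappa_f.$$
The remaining slopes also lie in $[1,4\kappa_f]$.

For $1/Z\le t\le Z$, comparison with the neighboring breakpoints gives $E'(t)\le\psi'(t)\le E'(6t)$. On $[0,1/Z]$, both $E'$ and $\psi'$ lie in $[0,3\kappa_f/Z]$. Integrate, and use $3\kappa_f/Z^2\le1/(dZ)$. ∎

**Proof of Lemma 6.** Let $\Gamma=\Phi(\lambda)-\min\Phi\le1$. Choose $h^*$ in the column space of $A$ such that $\lambda+h^*$ is optimal. Then $\|h^*\|^2\le2\Gamma$.

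For every $h'$,
$$\Phi(\lambda+h')-\Phi(\lambda)=\nabla\Phi(\lambda)^\top h'+\sum_jE_j(a_j^\top h').$$
All the numbers $|a_j^\top h^*|$ and $|a_j^\top h|$ are at most $Z$, the latter by (4). Lemma 5 therefore gives
$$\min\Psi\le\Psi(h^*/6)\le-\frac\Gamma6+\frac\Gamma{36}+\frac1Z.$$
It also gives $\Phi(\lambda+h)-\Phi(\lambda)\le\Psi(h)+1/Z$. By smoothness, $\Psi(h)\le\min\Psi+1/Z$. The new gap is thus at most $\frac{31}{36}\Gamma+3/Z<0.9$. ∎

**Proof of Lemma 7.** First ignore the abort rule and allow unbounded messages. Put $\tau=Z^{-11}$ and $G=P_u-\min P_u$. By (4), $G(0)\le\|\nabla P_u(0)\|^2/(2\rho)\le Z^3$.

Condition on the start of an epoch. Its group of samples is independent of $w$ and of the gradient error $\eta$, where $\|\eta\|\le\tau$. The epoch is an exact SVRG epoch for $P_u(h)+\eta^\top h$. Let $G_\eta$ be the gap function of this perturbed objective. Strong convexity and Young's inequality give
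$$G_\eta\le2G+\tau^2,\qquad G\le2G_\eta+\tau^2.$$
Since $P_u$ is $6\kappa$-smooth, rounding $w^+$ to $w'\in\mathcal G$ gives $G(w')\le2G(w^+)+6\kappa\tau^2$. Combining these bounds with Lemma 1,
$$\mathbb E\,G(w')\le\tfrac12G(w)+Z\tau^2.$$

After $J$ epochs, $\mathbb EG\le3Z^{-21}$. By Markov's inequality, the final distance to $\operatorname{prox}(u)$ exceeds $Z^{-8}$ with probability at most $6Z^{-5}$.

At every epoch, $\mathbb EG\le Z^3$. Hence $G\le Z^8$ throughout, except with probability $JZ^{-5}$. On that event, every iterate has norm at most $\sqrt{2Z^3}+\sqrt2Z^4\le2Z^4$. No abort occurs, and Lemma 3(b) applies to each gradient. Finally, $(J+6)Z^{-5}\le Z^{-3}$. ∎

**Proof of Lemma 8.** Fix the algorithm's random choices. Append infinitely many random blocks that are never queried. Set $\pi_0=0$. For $1\le t\le T+1$, let $\pi_t$ be the first block after $\pi_{t-1}$ in which the token meets no switch queried before batch $t$. Note that $\pi_t\le m+t$.

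Let $\mathcal F_t$ reveal the answers to the first $t$ batches and the token's route through block $\pi_t$. This information is obtained by exposing switches adaptively. Given $\mathcal F_t$, the unexposed switches therefore remain independent and uniform. Batch $t$ is determined by $\mathcal F_{t-1}$.

Condition on $\mathcal F_{t-1}$ and fix $k>\pi_{t-1}$. The event $\pi_t\ge k$ depends only on earlier blocks. Given those blocks, each route through block $k$ that avoids previously queried switches has probability $1/Q$. So for each wire $y$,
$$\Pr(\pi_t=k,\ \text{the token leaves block }k\text{ on }y)\le\Pr(\pi_t\ge k)/Q.$$
The later blocks are independent of this event and permute the wires. Given those blocks, exactly one exit wire leads to any prescribed later position. Summing over $k$, every position specified by $\mathcal F_{t-1}$ satisfies
$$\Pr(\text{it is visited at or after the exit of block }\pi_t\mid\mathcal F_{t-1})\le\frac{\mathbb E[\pi_t-\pi_{t-1}\mid\mathcal F_{t-1}]}{Q}. \tag{8}$$

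Let $H_t$ count the switches of batch $t$ that the token meets after block $\pi_t$. Each switch has two input positions, so (8) gives $\mathbb EH_t\le\frac12\mathbb E[\pi_t-\pi_{t-1}]$.

Every block strictly between $\pi_{t-1}$ and $\pi_t$ contains a switch counted by some $H_{t'}$ with $t'<t$. Consequently,
$$\pi_{T+1}\le T+1+\sum_{t\le T}H_t,$$
and taking expectations gives $\mathbb E\pi_{T+1}\le2(T+1)$.

The algorithm's answer is determined by $\mathcal F_T$. By (8), the probability that it is correct and $\pi_{T+1}\le m$ is at most $2(T+1)/Q$. By Markov's inequality, $\Pr(\pi_{T+1}>m)\le2(T+1)/m$. ∎

**Proof of Lemma 9.** Set $x_e=1$ along the active path, $x_e=0$ elsewhere, and $\bar\xi=v_{\alpha_L}$. This point is feasible and has cost $101L/2$. Define $\delta_e=(x_e^*)_-$ for active edges and $\delta_e=|x_e^*|$ for the others. Comparing costs gives
$$\|\mathbf x^*\|^2\le101L,\qquad\|\bar\xi^*\|^2\le1.01,\qquad\|\delta\|^2\le101L/\kappa_f.$$

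Consider the multiplier whose row groups are
$$\lambda_t=\frac{(L-t)\theta}{\sqrt q}\,\mathbf 1-v_{\alpha_t},\qquad0\le t\le L. \tag{9}$$
Its inner product with the column of an edge $e:\alpha\to\alpha'$ in layer $t$ is
$$\gamma_e=\theta-v_{\alpha_{t-1}}^\top v_\alpha+v_{\alpha_t}^\top v_{\alpha'}.$$
If $\alpha\ne\alpha_{t-1}$, then $\gamma_e\ge0$ by (5). The active edge leaving $\alpha_{t-1}$ has $\gamma_e=\theta$. Thus $\gamma_e\ge0$ on all active edges, and $\gamma_ex_e^*\ge-|\gamma_e|\delta_e$ on every edge.

In each layer, at most 18 edges touch the path, and they have $|\gamma_e|\le2$. The others, of which there are at most $2Mq^2$, have $|\gamma_e|\le2\theta$. Hence
$$\|\gamma\|^2\le(72+32M)L\le104ML.$$
Pairing (9) with the constraint yields
$$v_{\alpha_L}^\top\bar\xi^*=1-L\theta+\sum_e\gamma_ex_e^*\ge1-L\theta-103L\sqrt{M/\kappa_f}\ge0.98.$$
Therefore $\|\bar\xi^*-v_{\alpha_L}\|^2\le1.01+1-1.96=0.05<0.23^2$. ∎
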